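# Alternating non-negative least squares on connected data: convergence up to rank two and counterexamples from rank three on

Claude

*Autonomous unpublished manuscript*

**Abstract** Alternating non-negative least squares (ANLS) is a standard method for non-negative matrix factorization with inner dimension $r$. Liu, Li and Zheng showed that a rescaling strategy makes its iterates bounded, with stationary limit points. We determine for which $r$ this conclusion can be strengthened to convergence. Suppose that the nonzero pattern of the data is connected, as it is for every positive matrix, and that ties in the subproblems are broken by least norm. For $r\le2$, we prove that the whole sequence converges to a stationary point from every start, with or without rescaling. For every $r\ge3$, we construct connected data and special starting points for which plain ANLS has no limit point, and others for which rescaled ANLS does not converge. All subproblems in these examples have unique solutions. We also give a safeguard under which the rescaled method converges for every rank, data matrix and start.

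**Keywords** Non-negative matrix factorization · Alternating non-negative least squares · Convergence of iterates

## 1 Introduction

Non-negative matrix factorization (NMF) describes data as sums of non-negative parts. It is used in image analysis, text mining and spectral unmixing (Lee and Seung 1999; Gillis 2020). For a non-negative matrix $A\in R^{m\times n}$, one seeks $W\in R^{m\times r}$ and $H\in R^{r\times n}$ that solve

$$\min F(W,H)\equiv\tfrac12\|A-WH\|^2,\quad s.t.\quad W,H\ge0. \tag{1}$$

A non-negative pair is stationary when

$$(A-WH)H^T\le0,\qquad W\circ\big((A-WH)H^T\big)=0, \tag{2}$$

$$W^T(A-WH)\le0,\qquad H\circ\big(W^T(A-WH)\big)=0. \tag{3}$$

Alternating non-negative least squares (ANLS), which goes back to Paatero and Tapper (1994), repeats two half-steps:

$$W^{k+1}\in\arg\min_{W\ge0}F(W,H^k),\qquad H^{k+1}\in\arg\min_{H\ge0}F(W^{k+1},H). \tag{4}$$

Both subproblems are convex. Their solutions are characterized by (2) and (3), respectively.

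By a theorem of Grippo and Sciandrone (2000), every limit point of (4) is stationary. Lin (2007) raised the question of whether a limit point must exist. Liu et al. (2013, Lemma 2 and Theorem 2) avoided this question by rescaling the factors after each iteration. They proved that the rescaled sequence is bounded and that its limit points are stationary. Their result does not tell us whether the rescaling is needed, or whether the sequence converges.

Convergence of the whole sequence is known for related methods or under further assumptions. Attouch et al. (2010) and Bolte et al. (2014) use proximal steps and assume bounded iterates. Xu and Yin (2013) allow exact steps if the subproblems are uniformly strongly convex. For (4), this amounts to assuming that the factors never approach a matrix of lower rank. For $r=1$, ANLS is the power method, and Uschmajew (2015) proves convergence of rank-one alternating least squares even for tensors. The case $r=2$ is used in hierarchical clustering (Gillis et al. 2015), and there problem (1) is already strongly NP-hard (Vandaele 2026).

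In this paper we answer both questions for connected data. We call $A\ne0$ *connected* if, after its zero rows and columns are deleted, the bipartite graph that joins row $i$ to column $j$ when $A_{ij}>0$ is connected.

- For $r\le2$ and connected $A$, ANLS with least-norm solutions converges to a stationary point from every start, with or without rescaling (Theorem 1). Neither boundedness nor a rank condition on the iterates is assumed.
- For every $r\ge3$, plain ANLS can have no limit point, and rescaled ANLS can fail to converge, even up to scaling and permutation (Theorem 3). This happens for connected data, suitable starting points and uniquely solvable subproblems. Thus Lin's question has a negative answer, and the range of $r$ in Theorem 1 is best possible.
- With a safeguard, the rescaled method converges for all $A$, all $r$ and all starts (Theorem 2). This supplementary result is close in method to the proximal results above.

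We use the following notation. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\circ$ is the entrywise product, and $\mathbf 1$ is a vector of ones. For a pair $Z=(W,H)$, the columns of $W$ are $w_j$ and the rows of $H$ are $h_j^T$. The matrices $T_j=w_jh_j^T$ are the *terms* of $Z$. The letter $C$ denotes constants that do not depend on the iteration.

Sections 2 and 3 describe the strategies and the algorithms. Section 4 contains two estimates for the subproblems. The convergence theorems are proved in Sect. 5 and the counterexamples are constructed in Sect. 6. Section 7 concludes.

## 2 Two modified strategies

We first recall the strategy of Liu et al. (2013). Fix $\alpha>0$ and a vector norm $|\cdot|$.

**Strategy I** For each $j$, set $w_j$ and $h_j$ to zero if $T_j=0$. Otherwise replace them by $\lambda_jw_j$ and $h_j/\lambda_j$, where $\lambda_j=\sqrt{\alpha|h_j|/|w_j|}$.

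We denote the result by $\bar Z=(\bar W,\bar H)$. It has two properties.

*Property I:* $\bar Z$ has the same terms as $Z$, and $\|\bar w_j\|^2+\|\bar h_j\|^2\le C\|T_j\|\le C\|WH\|$.

*Property II:* $\bar Z$ is a continuous function of $(T_1,\dots,T_r)$.

Property I follows from the equivalence of norms and from $0\le T_j\le WH$. If $T_j\neq0$, then $\bar w_j$ and $\bar h_j$ have the directions of $T_j\mathbf 1$ and $T_j^T\mathbf 1$, and their lengths depend continuously on $T_j$. At $T_j=0$, continuity follows from Property I.

Strategy I does not control how far the terms move. We measure this movement by

$$d(Z,Z')=\Big(\sum_{j=1}^r\|T_j-T_j'\|^2\Big)^{1/2}.$$

**Strategy II** Fix $\gamma>0$. Suppose that an exact half-step in iteration $k$ leads from $Z=(W,H)$ to $Z'$. Keep $Z'$ if

$$d(Z,Z')\le\gamma\log(k+2)\sqrt{F(Z)-F(Z')}. \tag{5}$$

Otherwise discard $Z'$ and take an *explicit* half-step from $Z$. For $W$, this is the scaled projected gradient step

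$$w_j'=\max\Big\{0,\ w_j+\frac{(A-WH)h_j}{r\|h_j\|^2}\Big\},\qquad j=1,\dots,r, \tag{6}$$

with $w_j'=w_j$ if $h_j=0$. The step for $H$ is obtained by transposition.

## 3 Algorithms

Besides plain ANLS (4), we study two algorithms. The first is that of Liu et al. (2013).

**Algorithm 1**

(s.0) Choose $(W^0,H^0)\ge0$ and set $k=0$.

(s.1) Starting from $(W^k,H^k)$, minimize $F$ over $W\ge0$.

(s.2) Minimize $F$ over $H\ge0$.

(s.3) Apply Strategy I and call the result $(W^{k+1},H^{k+1})$. Increase $k$ by one and return to (s.1).

**Algorithm 2** Proceed as in Algorithm 1, but apply Strategy II after (s.1) and after (s.2).

**Remark 1** We omit the test that stops the iteration at a stationary point. A run that stops needs no analysis, and the runs in Sect. 6 never stop.

For each of the three methods, let $Z_{2k}=(W^k,H^k)$, and let $Z_{2k+1}$ be the pair after the following $W$-step. We write $X_t$ for the product of the two factors of $Z_t$, and $\delta_t=F(Z_t)-F(Z_{t+1})$.

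## 4 Subproblems

We state the results for the $W$-step. Those for the $H$-step follow by transposition.

The solutions of a subproblem form a nonempty closed convex set, so exactly one of them has least norm. If $H$ has rank $r$, the solution is unique. Otherwise some rule is needed for convergence. For example, if $h_1=h_2$, the sum $w_1+w_2$ can be split in any proportion.

To measure stationarity, let

$$\chi(W,G)=\sum_{i,j}\big(W_{ij}G_{ij}^2+\min\{G_{ij},0\}^2\big),\qquad \omega_W(Z)=\chi\big(\bar W,\nabla_WF(\bar Z)\big).$$

Define $\omega_H$ in the same way, and put $\omega=\omega_W+\omega_H$. Then $\omega(Z)$ depends continuously on $\bar Z$, and it vanishes exactly when $\bar Z$ is stationary.

**Lemma 1** *Let an exact or explicit $W$-step lead from $Z=(W,H)$ to $Z'=(W',H)$, where $F(Z)\le F(Z_0)$. Put $\delta=F(Z)-F(Z')$. Then*

$$\|W'H-WH\|^2\le2\delta,\qquad \omega_W(Z)+\omega_W(Z')\le C\delta.$$

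*An explicit step also satisfies $r\,d(Z,Z')^2\le2\delta$.*

*Proof* Indices with $h_j=0$ contribute nothing and can be dropped. The statement is invariant under positive rescaling of the pairs $(w_j,h_j)$, so we may assume $\|h_j\|=1$. Then $d(Z,Z')=\|W'-W\|$.

Let $G$ and $G'$ be the gradients with respect to $W$ at $Z$ and $Z'$. Since $\|DH\|^2\le r\|D\|^2$ for every $D$, we have

$$F(W+D,H)\le F(Z)+q(D),\qquad q(D)=\langle G,D\rangle+\tfrac r2\|D\|^2.$$

Step (6) minimizes $q$ over $D\ge-W$. Hence both kinds of step satisfy $\delta\ge-\min q\ge0$. By Property I, the matrices $W,W',G,G'$ and the pairs $\bar Z,\bar Z'$ are bounded by a constant.

Strategy I divides $W_{ij}$ by $\|\bar h_j\|$ and multiplies $G_{ij}$ by $\|\bar h_j\|$, or it sets both to zero. Therefore

$$\omega_W(Z)\le C\chi(W,G),\qquad \omega_W(Z')\le C\chi(W',G').$$

The function $q$ is separable. Entry $(i,j)$ contributes $G_{ij}^2/(2r)$ to $-\min q$ if $G_{ij}\le rW_{ij}$. Otherwise $G_{ij}>0$, and the entry contributes at least $W_{ij}G_{ij}/2$. Thus $\chi(W,G)\le C\delta$.

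For an exact step, $\chi(W',G')=0$ by (2). Moreover, $W'H$ is the projection of $A$ onto a convex set that contains $WH$. This gives $\|W'H-WH\|^2\le2\delta$.

For an explicit step, put $D=W'-W$. The matrix $G+rD$ is non-negative and vanishes wherever $W'$ is positive. Hence $\langle G+rD,D\rangle\le0$, and so

$$\|DH\|^2\le r\|D\|^2\le-2q(D)\le2\delta.$$

Finally, $G'-(G+rD)=D(HH^T-rI)$ has norm at most $r\|D\|$. It follows that $\chi(W',G')\le C\|D\|^2\le C\delta$. □

The next estimate is special to $r=2$. Its constant does not depend on how close $H$ is to a matrix of rank one.

**Lemma 2** *Let $r=2$. There is $c>0$, depending only on $A$, with the following property. Suppose that $W,H\ge0$ satisfy (2), that $X=WH$ has rank two, and that $u\ge0$ satisfies $X^Tu\ne0$. Then the column space of $W$ contains a unit vector $e$ with*

$$u^Te=0,\qquad\|A^Te\|\ge c.$$

*Proof* Let $\bar x=X^Tu$, and let $\xi$ be a unit vector in the row space of $X$ that is orthogonal to $\bar x$. Put $e=X\xi$. Then $e\ne0$ and $u^Te=0$.

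Let $a_i^T$ and $x_i^T$ be the rows of $A$ and $X$. The vectors $\bar x,\xi$ form an orthogonal basis of the row space of $X$, and $x_i,\bar x\ge0$. Hence $x_i=\beta_i\bar x+e_i\xi$ with $\beta_i\ge0$. By (2),

$$\langle a_i-x_i,x_i\rangle=0,\qquad(A-X)\bar x=(A-X)H^TW^Tu\le0.$$

Substituting the expression for $x_i$ in the first relation gives $e_i\langle a_i-x_i,\xi\rangle\ge0$, that is,

$$e_i(A\xi)_i\ge e_i^2.$$

Thus every nonzero entry of $e$ has the same sign as the corresponding entry of $A\xi$.

Only finitely many nonzero sign patterns occur in the range of $A$. For each of them, fix a unit vector $\eta$ such that $A\eta$ has this pattern. Let $c$ be the smallest modulus of a nonzero entry of these vectors $A\eta$. With the vector $\eta$ chosen for the pattern of $A\xi$, we obtain

$$\|A^Te\|\ge e^TA\eta\ge c\sum_i|e_i|\ge c\|e\|.$$

Normalizing $e$ completes the proof. □

## 5 Convergence analysis

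We begin with the products. Studying the represented matrix or tensor instead of its factors is also the viewpoint of Espig et al. (2015). The next two lemmas adapt the usual Łojasiewicz argument (Absil et al. 2005; Attouch et al. 2010).

We use the gradient inequality of Łojasiewicz (1963) in the following form. Let $\mathcal P$ be a polynomial, $K$ a compact set and $b$ a real number. Then there are $p\in(0,1)$ and $C,\eta>0$ such that

$$|\mathcal P(x)-b|^{1+p}\le C\|\nabla\mathcal P(x)\|^2\quad\text{whenever }x\in K,\ |\mathcal P(x)-b|<\eta. \tag{7}$$

**Lemma 3** *For every run of ANLS, Algorithm 1 or Algorithm 2, there is $\nu>0$ such that*

$$\sum_{t\ge N}\log(t+2)\sqrt{\delta_t}=O(N^{-\nu}). \tag{8}$$

*The products $X_t$ converge to a matrix $X_*$, and every limit point of $\{\bar Z_t\}$ is stationary.*

*Proof* By Lemma 1, $F(Z_t)$ decreases to a limit $F_*$. By Property I, $\{\bar Z_t\}$ is bounded. Of the two half-steps adjacent to $Z_t$, one updates $W$ and the other updates $H$. Lemma 1 therefore gives

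$$\omega(Z_t)\le C(\delta_{t-1}+\delta_t). \tag{9}$$

The right side tends to zero, so the limit points of $\{\bar Z_t\}$ are stationary.

We now use the classical substitution of squares. Let $\mathcal P(U,V)=F(U\circ U,V\circ V)$. At the entrywise square root of $\bar Z_t$, we have $\|\nabla\mathcal P\|^2\le4\omega(Z_t)$.

Put $a_k=F(Z_{2k})-F_*$. We may assume that all $a_k$ are positive, since otherwise (8) is trivial. Applying (7) and (9) at $t=2k+1$ gives, for large $k$,

$$a_{k+1}^{1+p}\le C(a_k-a_{k+1}).$$

If $a_{k+1}\ge a_k/2$, then

$$a_{k+1}^{-p}-a_k^{-p}\ge p\,a_k^{-1-p}(a_k-a_{k+1})\ge p\,2^{-1-p}/C.$$

Otherwise $a_{k+1}^{-p}-a_k^{-p}\ge(2^p-1)a_0^{-p}$. Hence $a_k=O(k^{-1/p})$. By the Cauchy–Schwarz inequality,

$$\sum_{t=N}^{2N-1}\sqrt{\delta_t}\le\sqrt{N\,(F(Z_N)-F_*)}=O\big(N^{-(1/p-1)/2}\big).$$

Summing over dyadic blocks proves (8) for every $\nu\in(0,(1/p-1)/2)$. Since $\|X_{t+1}-X_t\|\le\sqrt{2\delta_t}$, the products converge. □

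**Lemma 4** *Suppose that $X_*$ has rank $r$. Then, for large $t$, the exact half-step from $Z_t$ leads to a pair $Z'$ with*

$$d(Z_t,Z')\le C\sqrt{F(Z_t)-F(Z')}. \tag{10}$$

*For ANLS and for Algorithm 1, $(W^k,H^k)$ then converges to a stationary point.*

*Proof* For large $t$, the matrix $X_t$ has rank $r$, so no term vanishes. Consider a $W$-step, and rescale so that $\|h_j\|=1$. Then $W$ is bounded. The $r$th singular values satisfy $\sigma_r(X_t)\le\|W\|\sigma_r(H)$, so $\sigma_r(H)$ is bounded away from zero. By Lemma 1,

$$d(Z_t,Z')=\|W'-W\|\le C\|W'H-WH\|\le C\sqrt{F(Z_t)-F(Z')}.$$

The $H$-step is treated in the same way.

For ANLS and Algorithm 1, (8) and (10) give $\sum_td(Z_t,Z_{t+1})<\infty$. So every term converges, and no limit is zero because $X_*$ has rank $r$. By Property II and Lemma 3, $\bar Z_t$ converges to a stationary point. This settles Algorithm 1.

For ANLS and large $k$, we have

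$$\frac{\|w_j^{k+1}-w_j^k\|}{\|w_j^k\|}\le\frac{d(Z_{2k},Z_{2k+1})}{\|w_j^k(h_j^k)^T\|},$$

and the right side is summable. Hence $\|w_j^k\|$ is bounded, and then $\sum_k\|w_j^{k+1}-w_j^k\|<\infty$. The same holds for $h_j^k$. The limit is a positive rescaling of $\lim\bar Z_t$, so it is stationary. □

It remains to exclude a loss of rank in the limit. This is the main step.

**Lemma 5** *Let $r=2$ and let $A$ be connected. Consider a run of ANLS or Algorithm 1 in which $X_t$ has rank two for all $t\ge1$. Then $X_*$ has rank two.*

*Proof* Zero rows and columns of $A$ produce zero rows of $W^k$ and zero columns of $H^k$ for $k\ge1$. We may therefore delete them.

For $t\ge1$, (2) or (3) gives $\langle A-X_t,X_t\rangle=0$. Thus $\|X_t\|^2=\|A\|^2-2F(Z_t)$ is nondecreasing, and $X_*\ne0$. Suppose that $X_*=\sigma uv^T$, where $\sigma>0$ and $u,v\ge0$ are unit vectors. Put $R=A-X_*$. Then $u^TRv=0$.

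By (2) and (3), we have $(A-X_t)X_t^T\le0$ for odd $t$, and $X_t^T(A-X_t)\le0$ for even $t\ge2$. Passing to the limit gives $Rv\le0$ and $R^Tu\le0$, that is,

$$Av\le\sigma u,\qquad A^Tu\le\sigma v.$$

So if $A_{ij}>0$, then $u_i$ and $v_j$ are both positive or both zero. Since $A$ is connected, $u>0$ and $v>0$. Together with $u^TRv=0$, this yields

$$Rv=0,\qquad R^Tu=0.$$

Now let $t\to\infty$ through odd values. Write $Z_t=(W,H)$ and $\hat w_j=w_j/\|w_j\|$. The next $H$-step gives $(A-X_{t+1})^T\hat w_j\le0$. Hence every limit point $w$ of $\hat w_j$ satisfies $R^Tw\le0$. Since $v^TR^Tw=0$ and $v>0$, it satisfies $R^Tw=0$. Therefore

$$R^T\hat w_j\to0,\qquad j=1,2. \tag{11}$$

Since $X_t^Tu\to\sigma v\neq0$, Lemma 2 applies for large $t$. It gives a unit vector $e_t\perp u$ in the column space of $W$ with

$$\|R^Te_t\|=\|A^Te_t\|\ge c.$$

This two-dimensional space also contains $u_t=X_tv/\sigma$, which tends to $u$. We can thus write $\hat w_j=\alpha_{jt}u_t+\beta_{jt}e_t$ with bounded coefficients. Apply $R^T$ to this equation. By (11) and $R^Tu_t\to0$, we get $\beta_{jt}\to0$. As $\hat w_j$ is a non-negative unit vector, it follows that $\hat w_j\to u$.

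Consequently all entries of $W$ are positive for large $t$, and (2) becomes

$$(A-X_t)H^T=0. \tag{12}$$

Apply the transposed form of Lemma 2 to the preceding $H$-step. The row space of $H$ contains a unit vector $e_t'\perp v$ with $\|Ae_t'\|\ge c'$, where $c'>0$ depends only on $A$. But (12) gives

$$Ae_t'=X_te_t'=(X_t-X_*)e_t'\to0.$$

This is a contradiction. □

We can now prove the main convergence result.

**Theorem 1** *Let $r\le2$, let $A$ be connected, and take the solution of least norm in each subproblem. Then, from every $(W^0,H^0)\ge0$, both ANLS and Algorithm 1 converge to a stationary point of (1).*

*Proof* Let $r=1$. If $X_1=0$, the least-norm rule makes all later factors zero, and $(0,0)$ is stationary. Otherwise $X_*\ne0$, because $\|X_t\|$ is nondecreasing for $t\ge1$, as in the proof of Lemma 5. Then Lemma 4 applies.

Let $r=2$. Suppose first that some $H^k$ has rank at most one. Write $H^k=bh^T$, where $b,h\ge0$ and $\|b\|=1$. Then $F(W,H^k)$ depends on $W$ only through $Wb$. Among the matrices with $Wb=w$, the one of least norm is $wb^T$. The $W$-step therefore returns $wb^T$, where $w$ is the least-norm solution of the rank-one subproblem for $h$.

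By symmetry, all later pairs have the form $(wb^T,bh^T)$ with the same $b$. Strategy I acts on such a pair as it acts on $(w,h^T)$. So $(w,h^T)$ follows the same method with $r=1$, and it converges to a stationary point. The corresponding pair $(wb^T,bh^T)$ satisfies (2) and (3).

Suppose next that every $H^k$ has rank two. Then every computed $W$ has rank two, since otherwise the same argument would give a next $H$ of rank at most one. Hence $X_t$ has rank two for all $t\ge1$, and Lemmas 5 and 4 apply. □

**Remark 2** Lemma 5 needs connectedness. Let $A=\operatorname{diag}(1,s,s)$ with $0<s<1/2$, and let $H$ have rows $(1,\varepsilon,0)$ and $(1,0,\varepsilon)$, where $\varepsilon>0$. Up to scaling and transposition, each half-step replaces $\varepsilon$ by $s\varepsilon(2+\varepsilon^2)/(1+\varepsilon^2)\le2s\varepsilon$. The products have rank two, but their limit has rank one.

The safeguarded method needs no assumption on $A$ or $r$.

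**Theorem 2** *For every $A\ge0$, every $r$, every start and every choice of subproblem solutions, Algorithm 2 converges to a stationary point of (1). If the limiting product has rank $r$, then Strategy II discards only finitely many exact half-steps.*

*Proof* By (5) and Lemma 1, every half-step satisfies $d(Z_t,Z_{t+1})\le C\log(t+2)\sqrt{\delta_t}$. By (8), all terms converge. Since $(W^k,H^k)=\bar Z_{2k}$ for $k\ge1$, the first claim follows from Property II and Lemma 3. If $X_*$ has rank $r$, then (10) implies (5) for all large $k$. □

## 6 Counterexamples

We now show that both parts of Theorem 1 fail for every larger $r$.

**Theorem 3** *For every $r\ge3$, each of the following occurs for some connected $A$ and some starting point.*

*(a) The ANLS iterates satisfy $\|H^k\|\to\infty$ exponentially fast. In particular, they have no limit point.*

*(b) The iterates of Algorithm 1 have exactly two limit points, which are not related by scaling and permuting the pairs $(w_j,h_j)$.*

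*In both cases $H^0$ and all computed factors have rank $r$, so every subproblem has a unique solution. For $r=3$, the matrix $A$ can be taken positive.*

In both examples, part of the factorization follows a simple recursion and converges linearly. The remaining part absorbs its error, which differs between the two half-steps. The orbits we need come from the classical Lyapunov–Perron argument.

**Lemma 6** *Let $\Phi$ be a $C^2$ map near a fixed point $g^*$. Suppose that $L=D\Phi(g^*)$ has distinct real eigenvalues, that $Ly=\rho y$ with $0<\rho<1$, and that no eigenvalue has modulus $\rho^2$. For every small $\varepsilon>0$, there is an orbit $g^{k+1}=\Phi(g^k)$, $k\ge-1$, with*

$$g^k=g^*+\varepsilon_ky+O(\varepsilon_k^2),\qquad\varepsilon_k=\varepsilon\rho^k,$$

*uniformly in $k$ and $\varepsilon$.*

*Proof* Write $\Phi(g^*+z)=g^*+Lz+\Psi(z)$ and $g^k=g^*+\varepsilon_ky+\varepsilon_k^2z_k$. We need a bounded solution of

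$$\rho^2z_{k+1}-Lz_k=\varepsilon_k^{-2}\Psi(\varepsilon_ky+\varepsilon_k^2z_k). \tag{13}$$

The operator on the left has a bounded right inverse on bounded sequences. To see this, take an eigencoordinate with eigenvalue $\lambda$ and right side $b_k$. If $|\lambda|<\rho^2$, solve forwards from $z_{-1}=0$. If $|\lambda|>\rho^2$, take $z_k=-\sum_{j\ge0}\rho^{2j}\lambda^{-j-1}b_{k+j}$.

On the ball $\sup_k\|z_k\|\le B$, the right side of (13) is bounded by $C(1+\varepsilon B)^2$ and has Lipschitz constant at most $C\varepsilon(1+\varepsilon B)$. Choose $B$ large and then $\varepsilon$ small. The contraction principle gives the solution. □

### 6.1 A run without limit points

*Proof of Theorem 3(a) for $r=3$* Let $f^*=(3,1,1)^T$, $g^*=(2,1,1)^T$ and

$$M=f^*(g^*)^T+\tau\begin{pmatrix}1&*&-2\\ *&-7&7\\-3&7&-1\end{pmatrix}.$$

The two starred entries are never used. Consider the recursion

$$f_i^{k+1}=\frac{\sum_jM_{ij}g_j^k}{\sum_j(g_j^k)^2},\qquad g_j^{k+1}=\frac{\sum_iM_{ij}f_i^{k+1}}{\sum_i(f_i^{k+1})^2}, \tag{14}$$

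in which all four sums omit the starred positions $(i,j)$. The pair $(f^*,g^*)$ is fixed for every $\tau$.

Use the coordinates $g_j=g_j^*(1+y_j)$ and $f_i=f_i^*(1-x_i)$. The two maps in (14) have derivatives $P$ and $Q$ at the fixed point, which depend continuously on $\tau$. At $\tau=0$,

$$P=\begin{pmatrix}4/5&0&1/5\\0&1/2&1/2\\2/3&1/6&1/6\end{pmatrix},\qquad Q=\begin{pmatrix}9/10&0&1/10\\0&1/2&1/2\\9/11&1/11&1/11\end{pmatrix}.$$

Let $\zeta\in(6,7)$ be the positive root of $145\zeta^2-664\zeta-1260$, and put $y^0=(-1,\zeta,0)^T$. Multiplication gives $P\mathbf 1=Q\mathbf 1=\mathbf 1$ and

$$QPy^0=\rho y^0-\beta\mathbf 1,\qquad\rho=\frac{236+145\zeta}{3300}\in\Big(\frac13,\frac25\Big),\qquad\beta=\frac{118-10\zeta}{165}>0.$$

So $y=y^0+\frac{\beta}{1-\rho}\mathbf 1$ is an eigenvector of $QP$ with eigenvalue $\rho$. For $x=Py$ we have $x_3-y_3=(\zeta-4)/6$, and hence

$$x_3>y_3>0. \tag{15}$$

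Since $\det QP=3/1100$, the third eigenvalue lies in $(0,1/100)$, below $\rho^2$.

The three eigenvalues are simple. We can therefore fix $\tau\in(0,1/10)$ so small that the hypotheses of Lemma 6 and (15) hold for the perturbed $\rho$, $y$ and $x=Py$. Along the orbit given by Lemma 6,

$$\begin{aligned}1-f_3^{k+1}g_3^k&=\varepsilon_k(x_3-y_3)+O(\varepsilon_k^2),\\1-f_3^{k+1}g_3^{k+1}&=\varepsilon_k(x_3-\rho y_3)+O(\varepsilon_k^2).\end{aligned}$$

Both quantities are positive for small $\varepsilon$. Define positive numbers by $\psi_0=1$ and

$$2\phi_{k+1}\psi_k=1-f_3^{k+1}g_3^k,\qquad2\phi_{k+1}\psi_{k+1}=1-f_3^{k+1}g_3^{k+1}. \tag{16}$$

By (15),

$$\frac{\psi_{k+1}}{\psi_k}\to\frac{x_3-\rho y_3}{x_3-y_3}>1. \tag{17}$$

We now realize these sequences as a run of ANLS. Write

$$[s,t]=\frac12\begin{pmatrix}s+t&s-t\\s-t&s+t\end{pmatrix}.$$

Then $[s,t][s',t']=[ss',tt']$, $[s,t]\mathbf 1=s\mathbf 1$ and $\mathbf 1\mathbf 1^T=[2,0]$. Let

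$$A=\begin{pmatrix}[M_{11},M_{22}]&[M_{13},M_{23}]\\ [M_{31},M_{32}]&[1,M_{33}]\end{pmatrix},$$

$$W^k=\begin{pmatrix}[f_1^k,f_2^k]&0\\f_3^kI&\phi_k\mathbf 1\end{pmatrix},\qquad(H^k)^T=\begin{pmatrix}[g_1^k,g_2^k]&0\\g_3^kI&\psi_k\mathbf 1\end{pmatrix}.$$

The choice of $W^0\ge0$ plays no role. The $4\times4$ matrix $A$ is positive because $0<\tau<1/10$. For small $\varepsilon$, the factors are non-negative and have rank three.

Consider the pair $(W^{k+1},H^k)$, and put $N_{ij}=M_{ij}-f_i^{k+1}g_j^k$. By (16), its residual is

$$E=A-W^{k+1}H^k=\begin{pmatrix}[N_{11},N_{22}]&[N_{13},N_{23}]\\ [N_{31},N_{32}]&[0,N_{33}]\end{pmatrix}.$$

By (14), $\sum_jN_{ij}g_j^k=0$ for each $i$, again with the starred positions omitted. Hence

$$E(H^k)^T=\begin{pmatrix}0&\psi_kN_{13}\mathbf 1\\g_1^kN_{31}[1,-1]&0\end{pmatrix}. \tag{18}$$

Here $N_{13}=-2\tau+O(\varepsilon)$ and $N_{31}=-3\tau+O(\varepsilon)$ are negative, and $[1,-1]$ is non-negative with zero diagonal. So the matrix (18) is non-positive and vanishes wherever $W^{k+1}$ is positive. This is (2).

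The transposed computation shows that $(W^{k+1},H^{k+1})$ satisfies (3). Thus we have a run of ANLS, and (17) proves the claim. □

### 6.2 A run with two limit points

*Proof of Theorem 3(b) for $r=3$* Let

$$A=\begin{pmatrix}7&7&4\\5&5&8\\3&27&15\\3&33&18\end{pmatrix}.$$

Its first two rows form the matrix $M=6\,\mathbf 1\mathbf 1^T+(1,-1)^Tq^T$, where $q=(1,1,-2)^T$. Its lower right $2\times2$ block is $a\mathbf 1^T+uv^T$, where $a=(3,3)^T$, $u=(12,15)^T$ and $v=(2,1)^T$.

Define $f^{k+1}=Mg^k/\|g^k\|^2$ and

$$g_1^{k+1}=\frac{(M^Tf^{k+1})_1+18/g_1^k}{\|f^{k+1}\|^2+18/(g_1^k)^2},\qquad g_j^{k+1}=\frac{(M^Tf^{k+1})_j}{\|f^{k+1}\|^2}\quad(j=2,3). \tag{19}$$

The point $g^*=\mathbf 1$ is fixed, with $f^*=(6,6)^T$. The derivative of $g^k\mapsto g^{k+1}$ at this point is

$$L=\operatorname{diag}\big(\tfrac45,1,1\big)\big(\tfrac13\mathbf 1\mathbf 1^T+\tfrac1{108}qq^T\big)+\operatorname{diag}\big(\tfrac15,0,0\big).$$

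Its eigenvalues are $1$, $3/20$ and $\rho=1/27$. An eigenvector for $\rho$ is $y=(-4,22,-17)^T$. Take the corresponding orbit from Lemma 6.

Write $\tilde g^k=(g_2^k,g_3^k)^T$, and define $p_k$ and $p_k'$ by

$$\tilde g^k/g_1^{k-1}=\mathbf 1+\varepsilon_kp_k,\qquad\tilde g^k/g_1^k=\mathbf 1+\varepsilon_kp_k'.$$

Then $p_k=(130,91)^T+O(\varepsilon_k)$ and $p_k'=(26,-13)^T+O(\varepsilon_k)$. The vectors $v$ and $p_k$ are independent, and

$$p_k'=\beta_kv+\kappa_kp_k,\qquad\beta_k=78+O(\varepsilon_k),\qquad\kappa_k=-1+O(\varepsilon_k).$$

Put $b=(1/3,2/3)^T$, $\ell_0=(1,-1)^T$ and $\ell_{k+1}=\kappa_k\ell_k-\varepsilon_k\beta_kb$. Since $\sum_k\varepsilon_k=O(\varepsilon)$, the sequence $(-1)^k\ell_k$ converges and stays within $O(\varepsilon)$ of $\ell_0$. Define

$$U_k=ub^T+a\ell_k^T,\qquad V_k=\begin{pmatrix}b^T\\\ell_k^T\end{pmatrix}^{-1}\begin{pmatrix}v^T\\-\varepsilon_kp_k^T\end{pmatrix}.$$

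Then

$$U_k=\begin{pmatrix}7&5\\8&7\end{pmatrix}+O(\varepsilon)\ \ (k\text{ even}),\qquad U_k=\begin{pmatrix}1&11\\2&13\end{pmatrix}+O(\varepsilon)\ \ (k\text{ odd}). \tag{20}$$

The inverse matrix in $V_k$ has rows $(1,\pm2/3)$ and $(1,\mp1/3)$, up to $O(\varepsilon)$. So each row of $V_k$ is a positive multiple of $(v+s\varepsilon_kp_k)^T$ for some $|s|<1$. For small $\varepsilon$, both $U_k$ and $V_k$ are thus positive and invertible. The matrices

$$W^k=\begin{pmatrix}f^k&0\\a/g_1^{k-1}&U_k\end{pmatrix},\qquad H^k=\begin{pmatrix}g_1^k&(\tilde g^k)^T\\0&V_k\end{pmatrix}$$

are non-negative and have rank three. We check that they form a run of ANLS.

By construction,

$$U_kV_k=uv^T-\varepsilon_kap_k^T,\qquad U_{k+1}V_k=uv^T-\varepsilon_ka(p_k')^T.$$

Hence both $W^kH^k$ and $W^{k+1}H^k$ agree with $A$ on the lower right block.

For the $W$-step, the last two rows of $A-W^{k+1}H^k$ vanish. The first two rows form $M-f^{k+1}(g^k)^T$, and they are orthogonal to $g^k$. Let $\tilde E$ consist of the last two columns of this matrix. We have

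$$f^{k+1}=(6,6)^T+\tfrac13\varepsilon_k(46,-58)^T+O(\varepsilon_k^2),\qquad v^T\tilde g^k=3+27\varepsilon_k+O(\varepsilon_k^2).$$

It follows that

$$\tilde Ev=-\varepsilon_k(208,104)^T+O(\varepsilon_k^2),\qquad\tilde Ep_k=(-52,52)^T+O(\varepsilon_k). \tag{21}$$

Thus $\tilde E(v+s\varepsilon_kp_k)<0$ for $|s|<1$. So $\tilde EV_k^T<0$, and (2) holds.

For the $H$-step, (19) shows that all columns of $A-W^{k+1}H^{k+1}$ are orthogonal to the first column of $W^{k+1}$. The last two rows of this residual are

$$\big(\,(1-g_1^{k+1}/g_1^k)\,a,\ \ 0,\ \ 0\,\big).$$

They are non-positive, because $g_1^k=1-4\varepsilon_k+O(\varepsilon_k^2)$ is increasing. Since $U_{k+1}>0$ and the lower left block of $H^{k+1}$ is zero, (3) holds.

Unique solutions of the subproblems commute with positive rescaling. Algorithm 1 therefore produces the same terms as this run. The terms converge to nonzero limits along even $k$ and along odd $k$. By Property II, so do the iterates of Algorithm 1. By (20), the two limits have different sets of column directions in $W$. This proves the claim. □

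### 6.3 Higher ranks

*Proof of Theorem 3 for $r>3$* Let $z=(0,0,1,1)^T$ in the first example and $z=(0,2,1)^T$ in the second. By (18) and (21), $(A-W^{k+1}H^k)z\le0$ for all $k$. With identity blocks of order $r-3$, put

$$\hat A=\begin{pmatrix}A&0\\\mathbf 1z^T&I\end{pmatrix},\qquad\hat W^k=\begin{pmatrix}W^k&0\\0&I\end{pmatrix},\qquad\hat H^k=\begin{pmatrix}H^k&0\\\mathbf 1z^T&I\end{pmatrix}.$$

The matrix $\hat A$ is connected, and the factors have rank $r$. Each residual is the old residual bordered by zeros. The only new condition in (2) and (3) is $(A-W^{k+1}H^k)z\le0$, which holds. Hence the enlarged factors form a run of ANLS. The added terms are constant, so (a) and (b) carry over. □

None of these runs meets a stationary point. If one did, uniqueness of the subproblem solutions would keep its terms, and for ANLS its factors, constant from then on.

## 7 Conclusions

For connected data and least-norm solutions, ANLS is guaranteed to converge from every start exactly when $r\le2$. The same is true of the rescaled method of Liu et al. (2013). For $r\ge3$, plain ANLS need not have a limit point, and rescaling supplies limit points but not convergence. Strategy II restores convergence for every rank and all data.

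Two questions are not settled here. We do not know whether Theorem 1 holds for disconnected data when $r=2$. Also, our counterexamples use specially chosen starting points, and we do not know whether the same behavior can occur on a set of starts of positive measure.
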